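# Total Drift of the Projected Least Squares Estimate, with an Application to Adaptive Output Feedback MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control (MPC) that predicts with the current parameter estimate needs a margin for later changes of that estimate. In this paper, we ask how far a least squares estimate, projected onto a convex set in the inverse covariance metric, can travel in total. For noise-free data, $m$ parameters and unit initial error, three bounds are proved that need no excitation and hold for every forgetting factor. If the true parameter is at distance $r$ from the boundary, the total drift is $O(\sqrt{m\log(2+1/(mr^2))})$. On a polytope, it is at most the square root of the sum of the dimensions of the faces. For two parameters, it is less than $4$. In contrast, every controllable single-input single-output plant of order at least two admits a decaying open-loop input and a compact convex parameter set for which the drift is infinite, for any forgetting factor below one. Over arbitrary regressors, the first bound is sharp up to an absolute constant for all $m\ge4$, and the worst drift in a cube is $2^{\Theta(m)}$, against at most $\sqrt m$ without projection. The polytope bound gives a recursively feasible tightening that is bounded independently of the prediction horizon.

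## I. Introduction

An adaptive MPC scheme plans with a model that will have changed by the next sampling instant. The old plan remains feasible if the constraints were tightened enough to absorb the change, and these allowances add up along the horizon. Dey, Dhar and Bhasin [1] use exponentially weighted least squares, projected onto a polytope, and allow the estimate to cross the whole polytope at every step. Their tightening therefore grows linearly with the horizon [1, Remark 4]. Can the estimate really keep moving in this way? If not, how far can it go, and does the shape of the parameter set matter?

The linear growth is retained in [2]. It is avoided in [3] by holding the estimate fixed whenever an update fails a compatibility test, and in [4] by making the tube robust to the entire parameter set. These designs do not determine how far the estimate moves.

Classical estimation theory answers only part of the question. Least squares with projection in the inverse covariance metric has square summable increments [5, ch. 3], [6, ch. 10], so its drift over $N$ steps is $O(\sqrt N)$. Without projection, a well-known argument based on the trace of the covariance gives summable increments, but that argument does not control the correction made by the projection. Path length bounds for convex gradient methods [7], [8] concern a fixed objective and a fixed metric, whereas here both change with the data. To our knowledge, it was not known whether summability survives projection.

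In this paper, we show that it does not, and we identify conditions that restore it. The upper bounds hold for noise-free data and arbitrary regressors. They cover an interior true parameter (Theorem 1), a polyhedral parameter set (Theorem 2) and two parameters (Theorem 3). The first two also allow a sufficiently fast decaying filter transient. With a forgetting factor below one, infinite drift occurs along an open-loop trajectory of any controllable plant of order at least two, for a suitable compact convex set (Theorem 4). With freely chosen regressors, the same construction shows that Theorem 1 is sharp in dimension at least four (Theorem 5), and that even interval bounds on the parameters can produce drift exponential in their number (Theorem 6).

The results are then applied to the MPC problem of [1]. An example shows that the projection metric matters: with the Euclidean projection used in [1], the drift can grow linearly even under persistent excitation.

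Two further tools are borrowed. These are the log-determinant potential of [9], [10], and the reflection construction of extended formulations [11], [12].

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $\|v\|_R^2\triangleq v^TRv$. Minkowski sum and convex hull are written $\oplus$ and $\mathrm{conv}$. The integers from $g$ to $h$ form the set $\mathbb I_g^h$. Logarithms are natural.

## II. Problem Formulation

As in [1], consider a plant in observable canonical form,

$$x_{t+1}=Ax_t+bu_t,\quad y_t=cx_t,\quad A=\left[\begin{array}{c|c}a&\begin{matrix}I_{n-1}\\0\end{matrix}\end{array}\right],\quad c=[1\;0\;\cdots\;0],\tag{1}$$

with polytopic constraints $x_t\in\mathcal X$ and $u_t\in\mathcal U$. Let $F$ be a Schur stable matrix obtained from $A$ by replacing $a$ with a chosen vector $f$. The unknown parameter is $p\triangleq[(a-f)^T\;b^T]^T\in\mathbb R^m$, where $m=2n$, and it lies in a known set $\Pi$. An estimate $\hat p_t\in\Pi$ defines a model $(\hat A_t,\hat b_t)$ and drives the observer

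$$\hat x_{t+1}=F\hat x_t+[I_ny_t\;\;I_nu_t]\,\hat p_{t+1}.$$

The constrained optimal control problem (COCP) of [1] selects tube sections $S_{i|t}$, $i\in\mathbb I_0^N$, that are homothetic to a fixed polytope and lie in a tightened set $\widehat{\mathcal X}$. The first section is $\{\hat x_t\}$. The last lies in a terminal set $\widehat{\mathcal X}_T\subseteq\widehat{\mathcal X}$ of the same shape. For $i<N$, each vertex $s$ of $S_{i|t}$ is assigned an input $u\in\mathcal U$ such that

$$\{\hat A_ts+\hat b_tu\}\oplus\Omega_2\oplus i\,\Omega_3\subseteq S_{i+1|t}.\tag{2}$$

Here $\Omega_2$ bounds the one-step prediction error, and $\Omega_3$ bounds the effect of one jump of the estimate across $\Pi$. In the feasibility proof, the constraint at stage $i$ is inherited through $i$ updates, each of which uses up a margin proportional to its size. The relevant quantity is therefore the *drift*

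$$\mathcal D_N\triangleq\sum_{t=1}^N\|\hat p_t-\hat p_{t-1}\|,\qquad N\le\infty .$$

To obtain a regression, run the filter $M_{t+1}=FM_t+[I_ny_t\;\;I_nu_t]$ from $M_{-n}=0$. Then $x_t=M_tp+F^{t+n}x_{-n}$, so that

$$y_t=\phi_t^Tp+\omega_t,\qquad \phi_t\triangleq M_t^Tc^T,\qquad \omega_t\triangleq cF^{t+n}x_{-n}.\tag{3}$$

With $\zeta\in(0,1]$ and $\Gamma_0=\gamma^2I_m$, $\gamma>0$, the update law for $t\ge1$ is

$$\begin{aligned}\Gamma_t^{-1}&=\zeta^2\Gamma_{t-1}^{-1}+\phi_t\phi_t^T,\\ \bar p_t&=\hat p_{t-1}+\Gamma_t\phi_t(y_t-\phi_t^T\hat p_{t-1}),\\ \hat p_t&=\arg\min_{v\in\Pi}\|v-\bar p_t\|_{\Gamma_t^{-1}}.\end{aligned}\tag{4}$$

The following assumptions are in force throughout.

**Assumption 1.** The set $\Pi$ is closed and convex, and contains $p$ and $\hat p_0$.

**Assumption 2.** The quantity $E\triangleq\|\hat p_0-p\|^2+\gamma^2\sum_{t\ge1}\zeta^{-2t}\omega_t^2$ is finite.

Assumption 2 holds if the spectral radius of $F$ is less than $\zeta$. It excludes persistent noise. The data are called *exact* if $\omega_t=0$ for all $t\ge1$, as happens for $f=0$. In that case $\sqrt E$ is the initial parameter error.

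**Remark 1.** The law (4) differs from that of [1] in two respects. It uses the filtered regression of [2], since the regressor in [1] has at most two nonzero entries. It also uses the weighted projection of [5] instead of the Euclidean one, for the reason shown in Section VI.

## III. Upper Bounds on the Drift

This section uses only the relation $y_t=\phi_t^Tp+\omega_t$. The dimension $m$ and the regressors are arbitrary.

### A. A rescaled recursion

Define $\mathcal K\triangleq\Pi-p$, $e_t\triangleq\hat p_t-p$, $\bar e_t\triangleq\bar p_t-p$, and

$$g_t\triangleq\gamma\zeta^{-t}\phi_t,\quad w_t\triangleq\gamma\zeta^{-t}\omega_t,\quad R_t\triangleq\gamma^2\zeta^{-2t}\Gamma_t^{-1},\quad P_t\triangleq R_t^{-1}.$$

Then $0\in\mathcal K$, $R_0=I_m$, $R_t=R_{t-1}+g_tg_t^T$, and $\bar e_t=e_{t-1}+P_tg_t(w_t-g_t^Te_{t-1})$. The forgetting factor no longer appears. Put

$$q_t\triangleq\frac{P_{t-1}g_t}{\sqrt{1+g_t^TP_{t-1}g_t}},\qquad \eta_t\triangleq\frac{w_t-g_t^Te_{t-1}}{\sqrt{1+g_t^TP_{t-1}g_t}}.$$

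The matrix inversion lemma gives $P_{t-1}=P_t+q_tq_t^T$ and $\bar e_t=e_{t-1}+\eta_tq_t$. Completing the square gives

$$J_t(e)\triangleq\|e-e_{t-1}\|_{R_{t-1}}^2+(g_t^Te-w_t)^2=\eta_t^2+\|e-\bar e_t\|_{R_t}^2.\tag{5}$$

Thus $e_t$ is the minimizer of $J_t$ on $\mathcal K$. With $\nu_t\triangleq R_t(\bar e_t-e_t)$, we have

$$e_t-e_{t-1}=\eta_tq_t-P_t\nu_t,\qquad \nu_t^T(e-e_t)\le0\quad\forall e\in\mathcal K.\tag{6}$$

Finally, let $V_t\triangleq\|e_t\|_{R_t}^2$ and $h_t\triangleq J_t(e_t)=\eta_t^2+\|\nu_t\|_{P_t}^2$.

**Lemma 1.** For all $t\ge1$, we have $\nu_t^Te_t\ge0$ and $V_t+h_t+2\nu_t^Te_t=V_{t-1}+w_t^2$. Consequently,

$$\sum_{t\ge1}(h_t+2\nu_t^Te_t)\le E,\qquad \sum_{t\ge1}\|\eta_tq_t\|\le\sqrt{mE}.\tag{7}$$

*Proof.* The sign follows from (6) with $e=0$. The identity is the expansion of $J_t(0)$ about $e_t$, where the gradient is $-2\nu_t$. Summing it gives the first bound. The second follows from the Cauchy–Schwarz inequality, since $\eta_t^2\le h_t$ and $\sum_t\|q_t\|^2\le\operatorname{tr}P_0=m$. ∎

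Lemma 1 contains the two classical facts recalled in Section I. Since $\|e_t-e_{t-1}\|^2\le h_t$, we always have $\mathcal D_N\le\sqrt{NE}$. If the projection never acts, then $\mathcal D_\infty\le\sqrt{mE}$. It remains to understand the term $P_t\nu_t$.

### B. True parameter in the interior

**Theorem 1.** If $\{p\}\oplus r\mathbb B\subseteq\Pi$ for some $r>0$, then

$$\mathcal D_\infty\le\sqrt{mE}\left(\frac32+\sqrt{2\log\Big(1+\frac{E}{mr^2}\Big)}\right).$$

*Proof.* The case $E=0$ is trivial. Otherwise, put $\delta\triangleq mr^2/E$ and $\pi_t\triangleq\|\nu_t\|_{P_t}$. Since $P_t\preceq I_m$, (6) and (7) give $\mathcal D_\infty\le\sqrt{mE}+\sum_t\pi_t$. We split the time instants into two classes.

Suppose first that $\pi_t^2\le\delta\|\nu_t\|^2$. As $r\mathbb B\subseteq\mathcal K$, (6) implies $r\|\nu_t\|\le\nu_t^Te_t$. By (7), these instants contribute at most $\sqrt\delta E/(2r)=\sqrt{mE}/2$ to $\sum_t\pi_t$.

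At every other instant, $\pi_t>0$ and $\|\nu_t\|_{P_t+\delta I}^2\le2\pi_t^2$. Let $\sigma_t\triangleq q_t^T(P_t+\delta I)^{-1}q_t$. Taking $e=e_{t-1}$ in (6) yields

$$\pi_t^2\le\eta_t\,\nu_t^Tq_t\le|\eta_t|\,\pi_t\sqrt{2\sigma_t}.$$

Hence $\pi_t^2\le2\sigma_t\eta_t^2=2\sigma_t(h_t-\pi_t^2)$, and so

$$\pi_t^2\le\frac{2\sigma_t}{1+2\sigma_t}\,h_t\le2h_t\log(1+\sigma_t).$$

For every $t$, we have $1+\sigma_t=\det(P_{t-1}+\delta I)/\det(P_t+\delta I)$. Therefore $\sum_t\log(1+\sigma_t)\le m\log(1+1/\delta)$. By the Cauchy–Schwarz inequality, the second class contributes at most $\sqrt{2mE\log(1+1/\delta)}$. ∎

### C. Polyhedral parameter sets

On a polyhedron, no distance from the boundary is needed. The *direction space* of a face is the linear subspace parallel to its affine hull. Let $\Phi(\Pi)$ be the sum of the dimensions of the distinct direction spaces of the nonempty faces of $\Pi$, including $\Pi$ itself. For example, $\Phi$ equals $m$ for $\mathbb R^m$, $5$ for a triangle, and $m2^{m-1}$ for a box in $\mathbb R^m$.

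**Theorem 2.** If $\Pi$ is a polyhedron, then $\mathcal D_\infty\le\sqrt{\Phi(\Pi)\,E}$.

*Proof.* For each nonzero direction space $T$, let the columns of $B_T$ be an orthonormal basis of $T$. Define

$$P_T(R)\triangleq B_T(B_T^TRB_T)^{-1}B_T^T,\qquad \Theta(R)\triangleq\sum_T\operatorname{tr}P_T(R).$$

Then $\Theta\ge0$ and $\Theta(R_0)=\Phi(\Pi)$. Fix $t$, and let $R(s)\triangleq R_{t-1}+sg_tg_t^T$ for $s\in[0,1]$. Differentiation gives

$$-\frac{d}{ds}\Theta(R(s))=\sum_T\|P_T(R(s))g_t\|^2.\tag{8}$$

Let $e(s)$ and $h(s)$ be the minimizer and the minimum on $\mathcal K$ of

$$\|e-e_{t-1}\|^2_{R_{t-1}}+s(g_t^Te-w_t)^2.$$

Both are continuous in $s$, with $e(0)=e_{t-1}$, $e(1)=e_t$, $h(0)=0$ and $h(1)=h_t$.

The point $e(s)$ lies in the relative interior of some face, so it is also the minimizer on the affine hull of that face. These affine minimizers form finitely many rational curves in $s$. Two such curves either coincide or agree at only finitely many values of $s$. By continuity, $[0,1]$ splits into finitely many intervals, on each of which $e(s)$ follows one curve.

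On such an interval, let $T$ be the corresponding direction space. Differentiating the optimality condition gives

$$e'(s)=-P_T(R(s))g_t\,(g_t^Te(s)-w_t),\qquad h'(s)=(g_t^Te(s)-w_t)^2,$$

with $P_T=0$ for a vertex. By (8), $\|e'(s)\|^2\le-h'(s)\frac{d}{ds}\Theta(R(s))$. Integration and the Cauchy–Schwarz inequality yield

$$\|e_t-e_{t-1}\|\le\sqrt{h_t\,\big(\Theta(R_{t-1})-\Theta(R_t)\big)}.$$

Summing over $t$, and using the Cauchy–Schwarz inequality with (7), completes the proof. ∎

### D. Two parameters

**Theorem 3.** If $m=2$ and the data are exact, then $\mathcal D_\infty\le(1+2\sqrt2)\sqrt E$.

*Proof.* By (7), it suffices to prove

$$\|e_t-e_{t-1}\|\le\|\eta_tq_t\|+(1+\sqrt2)\big(\sqrt{V_{t-1}}-\sqrt{V_t}\big).\tag{9}$$

If $V_t\le V_{t-1}/2$, this follows from $\|e_t-e_{t-1}\|^2\le h_t\le V_{t-1}-V_t$.

Suppose that $V_t>V_{t-1}/2$, and put $\bar V\triangleq\|\bar e_t\|_{R_t}^2$. By (5) and nonexpansiveness of the projection, $0<V_t\le\bar V\le V_{t-1}$. Write

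$$e_{t-1}=\beta_0\bar e_t+z_0,\qquad e_t=\beta\bar e_t+z,$$

where $z_0$ and $z$ are $R_t$-orthogonal to $\bar e_t$. Since $R_t\bar e_t=R_{t-1}e_{t-1}$, we have $\beta_0=V_{t-1}/\bar V\ge1$. From $\nu_t^Te_t\ge0$ and $V_t\le\bar V$, we have $V_t/\bar V\le\beta\le1$. Taking $e=e_{t-1}$ in (6) gives

$$\|z\|_{R_t}^2\le z^TR_tz_0-(1-\beta)(\beta_0-\beta)\bar V\le z^TR_tz_0 .$$

In the plane, $z$ and $z_0$ are collinear, so $z=\vartheta z_0$ for some $\vartheta\in[0,1]$. Substitution gives

$$e_t-e_{t-1}=(1-\vartheta)\eta_tq_t-\big[(1-\beta)+\vartheta(\beta_0-1)\big]\bar e_t .$$

The bracket lies between $0$ and $\beta_0-\beta\le(V_{t-1}-V_t)/\bar V$, and $\|\bar e_t\|\le\sqrt{\bar V}$. The last term therefore has norm at most $(V_{t-1}-V_t)/\sqrt{V_t}$. This implies (9), because $V_{t-1}<2V_t$. ∎

## IV. Lower Bounds on the Drift

### A. Drift generated by a plant

Theorem 3 covers first-order plants with exact data. Its conclusion fails for every higher order.

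**Theorem 4.** Let (1) be controllable with $n\ge2$. Let $f=0$, $\zeta\in(0,1)$ and $\gamma>0$, so that the data are exact.

(a) There are an exponentially decaying input and state trajectory of (1), a compact convex set $\Pi\ni p$ and an initial estimate $\hat p_0\in\Pi$ for which $\mathcal D_\infty=\infty$.

(b) There is $\kappa>0$ such that, for every finite $N\ge1$, these objects can instead be chosen so that $\Pi$ is a polytope with at most $N+2$ vertices, $\Phi(\Pi)\le42(N+1)$, and $\mathcal D_N\ge\kappa\sqrt{NE}>0$.

Part (b) shows that neither the classical order $\sqrt N$ nor the square root in Theorem 2 can be improved in general.

The parameter set will be a truncated cone whose edges project to points near a parabola. Each new regressor presses the estimate onto the next edge. A further coordinate alternates between approximately $\epsilon_t$ and $-\epsilon_t$ from edge to edge. Step $t$ then has length of order $\epsilon_t$, but lowers $V_t$ by only order $\epsilon_t^2$.

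*Proof. Step 1: the trajectory.* Put $\theta\triangleq\zeta^{1/3}$ and fix any $\alpha>0$. Let $\Lambda$ be a large constant, let $N\le\infty$, and let $\epsilon_t>0$ satisfy

$$(1-\Lambda^{-2})\epsilon_t\le\epsilon_{t+1}\le\epsilon_t,\qquad \sum_{t=0}^N\epsilon_t^2\le\Lambda^{-4},\tag{10}$$

with $\epsilon_t=\epsilon_0$ for $t<0$. In this proof, the constants in $O(\cdot)$ and the required size of $\Lambda$ depend only on the plant, $\zeta$, $\gamma$ and $\alpha$. Define

$$\xi_t\triangleq\alpha(\theta^t-2\theta^{2t}+\Lambda\epsilon_t\theta^{3t}),\qquad u_t\triangleq\xi_t-\sum_{i=1}^na_i\xi_{t-i},\qquad y_t\triangleq\sum_{i=1}^nb_i\xi_{t-i}.$$

This is an exponentially decaying trajectory of the controllable canonical realization, with state $(\xi_{t-1},\dots,\xi_{t-n})$. By minimality, that realization is similar to (1).

Since $f=0$,

$$\phi_t=(y_{t-1},\dots,y_{t-n},u_{t-1},\dots,u_{t-n})^T=\Sigma\,(\xi_{t-1},\dots,\xi_{t-2n})^T,$$

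where $\Sigma$ is the Sylvester matrix of the plant. It is invertible because the numerator and denominator are coprime. Hence the vectors

$$\ell_k\triangleq\alpha\gamma\,\Sigma\,(\theta^{-k},\theta^{-2k},\dots,\theta^{-2nk})^T,\qquad k=1,2,3,$$

are linearly independent. By (10),

$$g_t=\theta^{-2t}\ell_1-2\theta^{-t}\ell_2+\Lambda\chi_t,\qquad \|\chi_t-\epsilon_t\ell_3\|=O(\Lambda^{-2}\epsilon_t).$$

*Step 2: the parameter set.* As $2n\ge4$, there are linearly independent vectors $d_0,\dots,d_3$ such that $\ell_k^Td_j$ equals $1$ for $j=k$ and $0$ otherwise. For $s\in\mathbb I_0^N$, put

$$v_s\triangleq d_3+\epsilon_s\big(\theta^{2s}d_1+\theta^sd_2+(-1)^sd_0\big).$$

Let $\mathcal K$ be the closed convex hull of $0$ and the points $2v_s$, and let $e_0=v_0$. Let $\mathcal C\supseteq\mathcal K$ be the closed convex cone generated by the $v_s$. Note that

$$g_j^Tv_s=\epsilon_s\big(\theta^{2(s-j)}-2\theta^{s-j}\big)+\Lambda\chi_j^Tv_s.\tag{11}$$

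*Step 3: four estimates.* Define $\mu_{ts}\triangleq\epsilon_t$ for $s>t$, and $\mu_{ts}\triangleq\epsilon_s\theta^{-2(t-s)}$ for $s<t$. Then $\mu_{ts}\ge\max\{\epsilon_s,\epsilon_t\}$, so $\|v_s-v_t\|=O(\mu_{ts})$. We claim that, for large $\Lambda$, all $t\in\mathbb I_1^N$ and all $s\ne t$,

$$g_t^T(v_s-v_t)\ge\tfrac12(1-\theta)^2\mu_{ts},\tag{12}$$

$$\|v_s-v_t\|_{R_{t-1}}=O(\mu_{ts}),\tag{13}$$

$$\tfrac12\Lambda\epsilon_t\le g_t^Tv_t\le2\Lambda\epsilon_t,\tag{14}$$

$$\|v_t\|_{R_j}^2=\|d_3\|^2+O(\Lambda^{-2})\qquad\forall j\in\mathbb I_0^t.\tag{15}$$

For (12), equation (11) gives

$$g_t^T(v_s-v_t)=\big[\epsilon_s(\theta^{s-t}-1)^2+\epsilon_t-\epsilon_s\big]+O(\Lambda^{-1}\mu_{ts}).$$

If $s>t$, the bracket is at least $(1-\theta)^2\epsilon_t$. If $s=t-k$ with $k\ge1$, its first term equals $(1-\theta^k)^2\mu_{ts}$, while

$$\epsilon_s-\epsilon_t\le k\Lambda^{-2}\epsilon_s=\Lambda^{-2}k\theta^{2k}\mu_{ts}=O(\Lambda^{-2}\mu_{ts}).$$

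This proves (12).

For $1\le j\le t$, equation (11) also gives

$$|g_j^T(v_s-v_t)|\le\big(6\theta^{t-j}+O(\Lambda\epsilon_j)\big)\mu_{ts},\qquad |g_j^Tv_t|\le3\epsilon_t\theta^{t-j}+O(\Lambda\epsilon_j).$$

Squaring, summing over $j$ and using (10) proves (13) and (15). The latter also holds for $t=0$. Finally, $g_t^Tv_t=-\epsilon_t+\Lambda\epsilon_t(1+O(\Lambda^{-2}))$, which proves (14).

As a special case of (13), we have $\|v_t-v_{t-1}\|_{R_{t-1}}=O(\epsilon_t)$.

*Step 4: the estimate follows the edges.* We prove by induction that $e_t=\rho_tv_t$ with $\rho_t\in[1/2,2]$, and that for $t\ge1$ this point minimizes $J_t$ on the line $\mathbb Rv_t$. Initially $\rho_0=1$.

Assume the claim before time $t$, and define $\rho_tv_t$ as the minimizer of $J_t$ on $\mathbb Rv_t$. For each $j\in\mathbb I_1^t$, expanding $J_j(0)$ about the line minimizer gives

$$\rho_j^2\|v_j\|_{R_j}^2=\rho_{j-1}^2\|v_{j-1}\|_{R_{j-1}}^2-J_j(\rho_jv_j).$$

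By (13) and (14),

$$0\le J_j(\rho_jv_j)\le J_j(\rho_{j-1}v_j)=O(\Lambda^2\epsilon_j^2).$$

Summing, and using (10) and (15), gives $\rho_j^2=1+O(\Lambda^{-2})$ for all $j\le t$, with a constant independent of $t$. Moreover,

$$\rho_t=\rho_{t-1}\,\frac{v_{t-1}^TR_{t-1}v_t}{\|v_t\|_{R_t}^2}>0$$

by (13) and (15). Hence $\rho_t\in[1/2,2]$ for large $\Lambda$.

Put $\Delta\triangleq\rho_tv_t-e_{t-1}$. The inequality $J_t(\rho_tv_t)\le J_t(\rho_{t-1}v_t)$ gives

$$\|\Delta\|_{R_{t-1}}^2\le\rho_{t-1}^2\|v_t-v_{t-1}\|_{R_{t-1}}^2+(\rho_{t-1}^2-\rho_t^2)(g_t^Tv_t)^2=O(\epsilon_t^2).$$

The vector $z\triangleq\frac12\nabla J_t(\rho_tv_t)=R_{t-1}\Delta+\rho_t(g_t^Tv_t)g_t$ satisfies $z^Tv_t=0$. For $s\ne t$, (12)–(14) yield

$$z^Tv_s=z^T(v_s-v_t)\ge\Big(\tfrac18(1-\theta)^2\Lambda-O(1)\Big)\epsilon_t\mu_{ts}\ge0$$

once $\Lambda$ is large. Thus $\rho_tv_t$ minimizes $J_t$ on all of $\mathcal C$. It belongs to $\mathcal K$, so it equals $e_t$. This completes the induction.

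*Step 5: the drift.* Fix $\Lambda$ as above. The coefficient of $d_0$ in $e_t$ is $(-1)^t\rho_t\epsilon_t$, which changes by at least $\epsilon_t$ at step $t$. Hence $\|e_t-e_{t-1}\|\ge\kappa_0\epsilon_t$ for a constant $\kappa_0>0$. Also, $E=\|v_0\|^2=\|d_3\|^2+O(\Lambda^{-2})$.

For (a), take $N=\infty$ and $\epsilon_t=1/(t+\Lambda^4+1)$. This sequence satisfies (10) and is not summable.

For (b), take $\epsilon_t\equiv\Lambda^{-2}/\sqrt{N+1}$. The set $\mathcal K$ is then a pyramid whose base has dimension at most three and at most $N+1$ vertices. By Euler's formula, the base has at most $6(N+1)$ nonempty faces. Each of these, together with its join with the apex, contributes at most $7$ to $\Phi$. ∎

**Remark 2.** With exact data, scaling $\mathcal K$ and $e_0$ scales every iterate. The set $\Pi$ in Theorem 4 can therefore be arbitrarily small, and can consist only of controllable plants. The signals can be made arbitrarily small through $\alpha$. The input is open-loop; we do not claim that an MPC law generates it.

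### B. Sharpness of the interior bound

In this subsection and the next, the regressors are chosen freely and need not come from a plant. Any sequence $g_t$ can then be realized for any $\zeta$ and $\gamma$. If $\zeta<1$, this can be done with $\|\phi_t\|\le1$ by inserting zero regressors, which change neither $R_t$ nor $e_t$.

We fix one instance of the construction in Theorem 4(b), with $n=2$, so that its constants are absolute.

**Theorem 5.** There is an absolute constant $\kappa>0$ with the following property. For all $m\ge4$, $E>0$ and $r>0$, there are a polytope $\Pi\supseteq\{p\}\oplus r\mathbb B$, an initial estimate in $\Pi$ with $\|\hat p_0-p\|^2=E$, and regressors with exact data such that

$$\mathcal D_\infty\ge\kappa\sqrt{mE\,\log\Big(2+\frac{E}{mr^2}\Big)}.$$

*Proof.* Take the construction with $N\ge3$ and $\epsilon_t\equiv\epsilon$. For $\epsilon=1$, the vectors $v_0,\dots,v_3$ would be independent, by the Vandermonde determinant with nodes $1,\theta,\theta^2,-1$. The simplex $\mathrm{conv}\{0,2v_0,\dots,2v_3\}$ is thus obtained from a fixed simplex by scaling the coordinates along $d_0,d_1,d_2$ by $\epsilon$. Hence $\mathcal K$ contains a ball with radius of order $\epsilon$ and with a center $z$ of bounded norm.

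Move the true parameter from $p$ to $p+\tau z$, where $\tau\in(0,1)$, and keep $\Pi$, $\hat p_0$ and the regressors. By convexity, the new parameter is at distance at least a constant times $\tau\epsilon$ from the boundary. In the old coordinates, the new run has $w_t=\tau g_t^Tz$.

Let $\delta_t$ be the difference between the two runs. Before projection, it obeys the same recursion as $\bar e_t$. By (5) at $e=0$ and nonexpansiveness of the projection,

$$\|\delta_t\|_{R_t}^2\le\|\delta_{t-1}\|_{R_{t-1}}^2+w_t^2 .$$

Thus $\|\delta_t\|=O(\tau\theta^{-2N})$ for $t\le N$, and the two drifts differ by $O(N\tau\theta^{-2N})$. Choose $\tau=\exp(-C_0N)$ with $C_0$ large, and rescale. For every $N\ge3$, this gives a *block* in $\mathbb R^4$ with exact data, unit initial error, distance at least $\exp(-C_1N)$ from the boundary, and drift at least $\kappa_1\sqrt N$. Here $C_1\ge1$ and $\kappa_1>0$ are absolute.

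Now put $X\triangleq E/(mr^2)$, $N\triangleq\lfloor(\log X)/(2C_1)\rfloor$ and $k\triangleq\lfloor m/4\rfloor$.

If $N\ge3$, take the product of $k$ blocks, each scaled by $\sqrt{E/k}$. Give the remaining coordinates zero error and the range $[-r,r]$. The product contains $r\mathbb B$, because $\sqrt{E/k}\exp(-C_1N)\ge r$. Run the blocks one after another. Since $R_t$ remains block diagonal, they do not interact, and the drift is at least $\kappa_1\sqrt{kEN}$. This has the claimed order.

If $N<3$, then $\log(2+X)$ is bounded by an absolute constant. Take a large cube centered at the origin, let all entries of $e_0$ equal $\sqrt{E/m}$, and let $g_1,\dots,g_m$ be the coordinate vectors. Each step halves one entry, so the drift is $\sqrt{mE}/2$. ∎

### C. Interval bounds on the parameters

For a box, the bound in Theorem 2 is exponential in $m$. This dependence cannot be avoided.

**Theorem 6.** Let $\Pi$ be a cube in $\mathbb R^m$, $m\ge6$. The supremum of $\mathcal D_\infty/\|\hat p_0-p\|$, over distinct $p,\hat p_0\in\Pi$ and all regressor sequences with exact data, lies between $\kappa\,2^{m/8}$ and $\sqrt{m\,2^{m-1}}$. Here $\kappa>0$ is absolute.

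*Proof.* The upper bound is Theorem 2. For the lower bound, put $k\triangleq\lfloor(m-6)/4\rfloor$ and take the construction with $N=2^{k+1}-1$. By Step 4 of its proof, $e_0,\dots,e_N$ are also the iterates for the cone $\mathcal C\subset\mathbb R^4$. We describe $\mathcal C$ with few nonnegative variables, and then reproduce this run in a cube.

*Step 1: a short description of $\mathcal C$.* We use the reflection method of [11], [12]. Let $\vartheta\triangleq\theta^2$, and let $\mathcal C_j\subset\mathbb R^3$ be the cone generated by $(1,\vartheta^i,\vartheta^{2i})$, $0\le i<2^j$. With $\beta\triangleq\vartheta^{2^{j+1}-1}$, consider the linear map

$$x=(x_0,x_1,x_2)\;\mapsto\;x+(x_2-\beta x_0)\,(\beta^{-1},0,-1).$$

It sends the ray with index $i$ to the ray with index $2^{j+1}-1-i$. Also, $x_2-\beta x_0\ge0$ on $\mathcal C_j$. Since $\mathcal C_{j+1}$ is the sum of $\mathcal C_j$ and its image,

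$$\mathcal C_{j+1}=\{x+\lambda(\beta^{-1},0,-1)\;|\;x\in\mathcal C_j,\ \lambda,\lambda'\ge0,\ \lambda+\lambda'=x_2-\beta x_0\}.$$

By induction, $\mathcal C_k$ is described by $2k+1$ nonnegative variables and homogeneous linear equations. The $v_s$ with even $s$ generate a linear image of $\mathcal C_k$, and so do those with odd $s$. Therefore, with $l\triangleq4k+2$, there are matrices $G,H$ such that

$$\mathcal C=\{e\;|\;Ge+H\lambda=0\text{ for some }\lambda\in\mathbb R_+^l\}.$$

*Step 2: imposing the equations through the data.* Fix $\sigma>0$. Run the estimator on $\mathbb R^4\times\mathbb R_+^l$ with true parameter $0$, and write the points of this set as $(e,\sigma\lambda)$. Start from $(v_0,\sigma\lambda_0)$, where $\lambda_0\ge0$ and $Gv_0+H\lambda_0=0$.

First use the rows of $[\sigma^{-1}G\;\;\sigma^{-2}H]$ as rescaled regressors. They are orthogonal to the initial point, so the estimate does not move. Then use $(g_1,0),\dots,(g_N,0)$.

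Let $Z(e,\lambda)\triangleq(\sigma\lambda,\ \sigma^{-1}(Ge+H\lambda))$, and denote the values of $e,\lambda,Z$ along this run by $e_t^\sigma,\lambda_t^\sigma,Z_t^\sigma$. By (5), the step with regressor $(g_t,0)$ minimizes

$$\|e-e_{t-1}^\sigma\|_{R_{t-1}}^2+(g_t^Te)^2+\|Z(e,\lambda)-Z_{t-1}^\sigma\|^2,\tag{16}$$

where $R_{t-1}$ is the matrix of the four-dimensional run.

We claim that $e_t^\sigma\to e_t$ and $Z_t^\sigma\to0$ as $\sigma\to0$. This holds for $t=0$; assume it for $t-1$. Evaluate (16) at $e_t$ and a fixed $\lambda\ge0$ with $Ge_t+H\lambda=0$. This shows that the upper limit of the minimum is at most $J_t(e_t)$. Thus $e_t^\sigma$ and $Z_t^\sigma$ remain bounded, and $Ge_t^\sigma+H\lambda_t^\sigma\to0$.

The finitely generated cone $H\mathbb R_+^l$ is closed, so every cluster point $e'$ of $e_t^\sigma$ lies in $\mathcal C$. It also satisfies $J_t(e')\le J_t(e_t)$, so $e'=e_t$ by strict convexity. The last term of (16) must then tend to zero, which proves the claim.

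*Step 3: restriction to a cube.* For small $\sigma$, the initial error is at most $2\|v_0\|$, and the drift is at least half that of the four-dimensional run. By Lemma 1, all iterates have norm at most $2\|v_0\|$. They are therefore unchanged if the parameter set is reduced to the cube

$$[-2\|v_0\|,\,2\|v_0\|]^4\times[0,\,4\|v_0\|]^l .$$

Its dimension is $4k+6\le m$. Add unused coordinates, and map the result onto $\Pi$ by a similarity. The lower bound follows from $\sqrt N\ge2^{k/2}\ge2^{(m-9)/8}$. ∎

**Remark 3.** Theorem 1 shows how delicate these examples are. At unit initial error, a drift exponential in $m$ requires the true parameter to lie on the boundary, or doubly exponentially close to it. Enlarging $\Pi$ by any ball of positive radius restores finite drift.

## V. Recursive Feasibility with Bounded Tightening

Let $\Pi$ be a polytope, and let $\bar E\ge E$ be known. When the spectral radius of $F$ is less than $\zeta$, such a bound follows from the diameter of $\Pi$ and a bound on $x_{-n}$. Define

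$$\bar{\mathcal D}\triangleq\sqrt{\Phi(\Pi)\bar E},\qquad \varrho_{i|t}\triangleq\min\{i\operatorname{diam}\Pi,\ \bar{\mathcal D}-\mathcal D_t\},\qquad \bar z\triangleq\max_{s\in\widehat{\mathcal X},\,u\in\mathcal U}\sqrt{(cs)^2+u^2}.$$

The numbers $\varrho_{i|t}$ are available online, and they are nonnegative by Theorem 2. Replace (2) by

$$\{\hat A_ts+\hat b_tu\}\oplus\Omega_2\oplus\bar z\varrho_{i|t}\mathbb B\subseteq S_{i+1|t}.\tag{17}$$

We use one property of the sets constructed in [1, sec. IV], which holds for any sequence of estimates in $\Pi$. Suppose that $x_0-\hat x_0$ satisfies [1, Assumption 3], that is, it lies in the prescribed $F$-invariant set $\mathbb W_0$. If $\hat x_j\in\widehat{\mathcal X}$ and $u_j\in\mathcal U$ for all $j\in\mathbb I_0^t$, then

$$x_t\in\mathcal X,\qquad \hat x_{t+1}\in\{\hat A_t\hat x_t+\hat b_tu_t\}\oplus\Omega_2.\tag{18}$$

**Corollary 1.** In this setting, suppose that a gain $K$ satisfies $K\widehat{\mathcal X}_T\subseteq\mathcal U$ and

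$$(\hat A+\hat bK)\widehat{\mathcal X}_T\oplus\Omega_2\oplus\bar z\bar{\mathcal D}\,\mathbb B\subseteq\widehat{\mathcal X}_T\tag{19}$$

for every model in $\Pi$. For any horizon $N$, if the COCP with (17) and the estimator (4) is feasible at $t=0$, then it remains feasible, and $x_t\in\mathcal X$, $u_t\in\mathcal U$ for all $t\ge0$.

*Proof.* Assume feasibility up to time $t$, and let $\delta\triangleq\|\hat p_{t+1}-\hat p_t\|$. By (17) and (18), $\hat x_{t+1}\in S_{1|t}$. Shift the tube and its inputs by one stage.

Changing the model moves each point $\hat A_ts+\hat b_tu$ by at most $\bar z\delta$. Since $\varrho_{i|t+1}+\delta\le\varrho_{i+1|t}$, all shifted inclusions hold. At the last stage, use the inputs $Ks$ and the new section $\widehat{\mathcal X}_T$, which are admissible by (19).

Finally, replace the first section by $\{\hat x_{t+1}\}$, with the corresponding convex combination of its vertex inputs. This preserves (17), since the next section is convex. The COCP is thus feasible at $t+1$, and (18) gives constraint satisfaction. ∎

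**Remark 4.** Condition (19) does not involve $N$, whereas its counterpart in [1] contains $(N-1)\Omega_3$. Every parameter update is accepted, and only one prediction model appears in (17). We do not claim that this tightening is less conservative than those of [3], [4], or than that of [1] for short horizons.

## VI. Numerical Example

The following example is computed in closed form. Consider $x_{t+1}=u_t$, $y_t=x_t$, with $f=0$ and $\zeta\in(0,1)$. Then $p=(0,1)^T$ and $\phi_t=(u_{t-2},u_{t-1})^T$, and the law of [1] differs from (4) only in its projection. Take $\Pi=[-\bar a,\bar a]\times\{1\}$ and $\hat a_0\ne0$. Let the input alternate between $1$ and $\beta\triangleq\sqrt{(2+\zeta^4)/3}$. The two resulting regressors are independent, so the excitation is persistent.

With the Euclidean projection, $\hat a_t$ is obtained by clipping $\lambda_t\hat a_{t-1}$ to $[-\bar a,\bar a]$, where $\lambda_t\triangleq1-(\Gamma_t\phi_t)_1(\phi_t)_1$. Each $\lambda_t$ is a rational function of $\gamma$ that tends to $1$ as $\gamma\to0$. Hence no $\lambda_t$ vanishes, except for countably many values of $\gamma$, which we exclude. As $t\to\infty$,

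$$\Gamma_t^{-1}-\frac{\phi_t\phi_t^T+\zeta^2\phi_{t-1}\phi_{t-1}^T}{1-\zeta^4}\to0 .$$

It follows that $\phi_t^T\Gamma_t\phi_t\to1-\zeta^4$ and $\phi_{t-1}^T\Gamma_t\phi_t\to0$. The multipliers $\lambda_t$ therefore approach, alternately,

$$1-\frac{1-\zeta^4}{1-\beta^2}=-2\qquad\text{and}\qquad1+\frac{(1-\zeta^4)\beta^2}{1-\beta^2}=3+\zeta^4 .$$

After finitely many steps, the estimate jumps from one end of $\Pi$ to the other at every second step, so $\mathcal D_N/N\to\bar a$. A linear allowance for drift thus has the correct order for the Euclidean law. The example also shows that the convergence under persistent excitation stated in [1, Remark 2] can fail.

With the weighted projection and the same data, $\Phi(\Pi)=1$, and Theorem 2 gives $\mathcal D_\infty\le|\hat a_0|$.

In the second-order example of [1], the parameter set is a triangle, and the horizon $N=7$ reserves six crossings of it. With (4) and $f=0$, Theorem 2 bounds the drift over all time by $\sqrt5<2.24$ diameters, for every input.

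## VII. Conclusion

The paper bounds the total drift of least squares with covariance-weighted projection on noise-free data. Projection preserves square summability of the increments, but it can destroy their summability, even along a decaying trajectory of a second-order plant. The drift is finite if the parameter set is a polyhedron, if the true parameter is interior, or if there are only two parameters. Over arbitrary regressors, the interior bound is sharp up to an absolute constant in dimension at least four, and the worst drift in a cube is exponential in the dimension.

Three questions remain open: the exact exponent for cubes, the case of general three-dimensional convex sets, and whether the long trajectories constructed here can arise in closed loop with MPC.
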